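\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Minimax Rates for Deterministic Tracking\\ of Time-Varying Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how closely the fixed point of a time-varying contraction can be followed with one evaluation of the current map per time step. Suppose the maps are $L$-contractions of $\reals^m$, $m\ge2$, the fixed point moves by at most $\sigma$ per step, and evaluations are accurate to within $e_f$. The usual running iteration then has worst-case asymptotic error $\kappa(\sigma+e_f)$, where $\kappa=1/(1-L)$. We bound from both sides the smallest worst-case error over all deterministic algorithms that know these parameters. (i)~In every norm it is $\sigma/\rho^{-1}(1-L)+\kappa e_f$ up to a factor $O(m^2)$, where $\rho$ is the modulus of smoothness of the norm. Hence, for a fixed norm and exact evaluations, the running iteration has the optimal order as $L\to1$ if and only if the norm is not smooth. In $\ell_1$ and $\ell_\infty$ it is exactly optimal. (ii)~In the Euclidean norm the minimax error is $\sigma\min\{\kappa,\sqrt{m\kappa}\}+\kappa e_f$ up to absolute constants. This order is attained by solving convex programs of size polynomial in $m$ and $\log\kappa$. (iii)~For exactly evaluated Euclidean nonexpansive maps, the minimax fraction of steps with residual at least $r$ has order $\min\{1,\sqrt m\,\sigma/r\}$, with no bound on the domain. As an application, we obtain the deterministic minimax tracking error of smooth, strongly convex time-varying optimization with one current gradient per step, up to absolute constants.
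\end{abstract}

\section{Introduction}
\label{sec:intro}

Many online methods in optimization and control follow the solutions of a sequence of equations
\[
x_t^*=f_t(x_t^*),\qquad t=1,2,\dots,
\]
where each $f_t:\reals^m\to\reals^m$ is a contraction with constant $L<1$. Often there is time for only one evaluation before the map changes, and that evaluation uses an approximation $\tilde f_t$ of $f_t$. The standard method is then the \emph{running algorithm}
\begin{equation}\label{eq:running}
x_{t+1}=\tilde f_t(x_t).
\end{equation}
Let $\sigma$ bound the displacement of $x_t^*$ per step, and let $e_f$ bound the evaluation error. Bernstein and Dall'Anese \cite[Theorem~1]{BD} show that, in any norm, \eqref{eq:running} satisfies
\begin{equation}\label{eq:BD}
\limsup_{t\to\infty}\|x_t-x_t^*\|\le\kappa(\sigma+e_f),\qquad \kappa:=\frac1{1-L}.
\end{equation}
For gradient maps, $\kappa$ is of the order of the condition number, so the bound is weak for ill-conditioned problems.

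Bounds of this type are known to be tight for the algorithm that they describe \cite{MBD,HSG}. This paper asks whether \emph{any} algorithm can do better from the same evaluations. Let $E^*$ be the smallest worst-case asymptotic error of a deterministic algorithm that knows $L$, $\sigma$ and $e_f$, and evaluates only the current map, once per step. As in \cite{BD}, consecutive maps are related only through their fixed points. We take $m\ge2$ throughout, and we obtain three results.

\medskip
\noindent(i) \emph{Arbitrary norms.} Let $\rho$ be the modulus of smoothness of the norm, and let $\theta=\rho^{-1}(1-L)$. Then
\begin{equation}\label{eq:main1}
\max\Big\{\frac\sigma\theta,\ \kappa e_f\Big\}\ \le\ E^*\ \le\ 3600\,m^2\,\frac\sigma\theta+120\,\kappa e_f .
\end{equation}
This determines the dependence on $L$, $\sigma$ and $e_f$ in each fixed normed space. The drift $\sigma$ and the error $e_f$ play the same role in \eqref{eq:BD}, but they have different intrinsic costs. The factor $\kappa$ on $e_f$ is always necessary. The factor on $\sigma$ can be reduced to $o(\kappa)$ exactly when the norm is smooth. In $\ell_1$ and $\ell_\infty$ we have $E^*=\kappa(\sigma+e_f)$.

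\medskip
\noindent(ii) \emph{The Euclidean norm.} Here the dependence on the dimension is determined as well:
\begin{equation}\label{eq:main2}
\max\Big\{\frac\sigma{24}\min\{\kappa,\sqrt{m\kappa}\},\ \kappa e_f\Big\}\ \le\ E^*\ \le\ 7800\,\sigma\min\{\kappa,\sqrt{m\kappa}\}+120\,\kappa e_f .
\end{equation}
With exact evaluations, the running algorithm is therefore order-optimal when $m\ge\kappa$, and it loses a factor of order $\sqrt{\kappa/m}$ otherwise. The algorithm that closes this gap uses only convex programming. The constants have not been optimized.

\medskip
\noindent(iii) \emph{Nonexpansive maps.} For $L=1$, with the Euclidean norm and exact evaluations, the minimax fraction of steps at which $\|f_t(x_t)-x_t\|\ge r$ is $\Theta(\min\{1,\sqrt m\,\sigma/r\})$. No bounded domain is needed. Under the same assumptions, \eqref{eq:running} can have an arbitrarily large residual at every step. For analyses of running iterations of averaged maps, see \cite{Sim,DSB}.

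\medskip
The closest result on tracking is due to Madden, Becker and Dall'Anese \cite{MBD}. For strongly convex costs with condition number $Q$, they prove a lower bound of order $\sigma\sqrt Q$ for gradient-span methods in infinite dimension. They match it with a method that repeatedly evaluates the gradient of an \emph{old} cost. That option is unavailable when the evaluation is a measurement on a changing system, which is the setting of \cite{BD} and of this paper. The optimality of \eqref{eq:running} in high dimension has a static analogue in \cite{GE}.

Our upper bounds build on cutting-plane methods for a target that does not move. Inscribed ellipsoids \cite{TKE,Kh} were applied to Euclidean contractions in \cite{HKS}. Centerpoints were used for $\ell_\infty$-contractions in \cite{CLY} and for $\ell_p$-contractions in \cite{HLSW}. A sharp factor $\sqrt m$ was recently obtained for online inverse linear optimization \cite{Sak} and for the associated cutting-plane game \cite{Gup}, again with a fixed target.

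Two ideas allow the target to move. First, we eliminate \emph{pairs} of distant candidate trajectories. Every evaluation is informative about such a pair, to a degree measured by $\rho$, and the lower bound shows that this obstruction is the right one. Second, in the Euclidean case, we cut in the space of whole trajectories. A Gaussian penalty on the inscribed ellipsoid preserves constant progress per cut, and it replaces the large dimension of that space by a Kalman-filter log-determinant.

Section~\ref{sec:general} treats arbitrary norms and Section~\ref{sec:euclid} the Euclidean norm. Section~\ref{sec:ext} covers nonexpansive maps and packet drops. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conc} lists open questions. Four auxiliary lemmas are proved in the Appendix.

\section{Tracking in an Arbitrary Norm}
\label{sec:general}

Fix a norm $\|\cdot\|$ on $\reals^m$, $m\ge2$, and numbers $L\in(0,1)$, $\sigma>0$ and $e_f\ge0$. An \emph{instance} is a sequence of maps $f_t,\tilde f_t:\reals^m\to\reals^m$ satisfying the following assumptions. They are those of \cite{BD}, with the whole space as the domain.

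\begin{assumption}\label{as:1}
$\|f_t(x)-f_t(x')\|\le L\|x-x'\|$ for all $t,x,x'$.
\end{assumption}

\begin{assumption}\label{as:2}
The fixed points satisfy $\|x_{t+1}^*-x_t^*\|\le\sigma$ for all $t$.
\end{assumption}

\begin{assumption}\label{as:3}
$\|\tilde f_t(x)-f_t(x)\|\le e_f$ for all $t,x$.
\end{assumption}

At time $t$, an \emph{algorithm} chooses a query $x_t$ as a deterministic function of $y_1,\dots,y_{t-1}$, and receives the response $y_t=\tilde f_t(x_t)$. Define
\[
E^*:=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \limsup_{t\to\infty}\|x_t-x_t^*\|.
\]
The error is measured at every query, so an algorithm cannot probe far from the fixed point without being charged for it.

The \emph{modulus of smoothness} of the norm is
\[
\rho(s):=\max_{\|v\|=\|h\|=1}\frac{\|v+sh\|+\|v-sh\|}2-1,\qquad s\ge0.
\]
It is convex and nondecreasing, and $\max\{0,s-1\}\le\rho(s)\le s$. Hence the equation $\rho(\theta)=1-L$ has a unique solution, and
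\begin{equation}\label{eq:theta}
1-L\le\theta<2.
\end{equation}

\subsection{Lower Bound}

A \emph{path} is a finite or infinite sequence $(z_t)$ with $\|z_{t+1}-z_t\|\le\sigma$. In any instance, the path $z_t=x_t^*$ satisfies
\begin{equation}\label{eq:consistent}
\|y_t-z_t\|\le L\|x_t-z_t\|+e_f .
\end{equation}
The responses reveal nothing more than this.

\begin{lemma}\label{lem:realize}
Suppose an algorithm makes the queries $x_t$ when it is given the responses $y_t$, and let $(z_t)$ be a path satisfying \eqref{eq:consistent} for all $t$. Then there is an instance with $x_t^*=z_t$ on which the algorithm makes the same queries. The maps have the form $f_t(x)=z_t+A_t(x-z_t)$, and in the Euclidean norm $A_t$ can be taken symmetric.
\end{lemma}

\begin{proof}
Write $y_t-z_t=g+b$ with $\|g\|\le L\|x_t-z_t\|$ and $\|b\|\le e_f$. We need a matrix $A_t$ of operator norm at most $L$ that sends $x_t-z_t$ to $g$. If $g=0$, take $A_t=0$. Otherwise, let $j$ be a linear functional of norm one with $j(x_t-z_t)=\|x_t-z_t\|$, and take $A_tw=j(w)\,g/\|x_t-z_t\|$. In the Euclidean norm, a multiple of a reflection or of the identity also works. With $\tilde f_t=f_t+b$ we have $\tilde f_t(x_t)=y_t$, and the claim follows by induction on $t$.
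\end{proof}

\begin{theorem}\label{thm:lower}
If $R>0$ satisfies
\begin{equation}\label{eq:Rcond}
(1-L)R\le e_f+LR\,\rho(\sigma/R),
\end{equation}
then $E^*\ge\sigma+R$. In particular, $E^*\ge\max\{\sigma,\ \sigma/\theta,\ \kappa e_f\}$.
\end{theorem}

\begin{proof}
By \eqref{eq:Rcond}, there are vectors $v,h$ with $\|v\|=R$, $\|h\|=\sigma$ and
\[
\tfrac L2\big(\|v+h\|+\|v-h\|\big)+e_f\ge R .
\]
For $\lambda\in[0,1]$, the function $\psi(w)=\frac12(\|w-\lambda v\|+\|w+\lambda v\|)$ is even and convex. Therefore $\psi(w+\lambda h)+\psi(w-\lambda h)\ge2\psi(\lambda h)$ for every $w$. Given a query $x$ and a point $c$, we can thus choose $c'\in\{c+\lambda h,\,c-\lambda h\}$ with
\[
L\psi(x-c')+e_f\ \ge\ L\psi(\lambda h)+e_f\ \ge\ \lambda R .
\]
Put $z^\pm=c'\pm\lambda v$. The radii $L\|x-z^\pm\|+e_f$ add up to at least $2\lambda R=\|z^+-z^-\|$, so the closed balls with these radii about $z^\pm$ intersect. Any common point $y$ satisfies \eqref{eq:consistent} for both $z^+$ and $z^-$.

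Fix $\varepsilon\in(0,1)$. We construct the responses in rounds. A round starts from the last point $c_0$ of the path constructed so far, which is arbitrary in the first round. At its $k$th step, apply the preceding construction to the current query, with $c=c_{k-1}$ and
\[
\lambda=\lambda_k:=\min\{k\varepsilon\sigma/R,\ 1-\varepsilon\},
\]
and let $c_k=c'$. The two sequences $c_k\pm\lambda_kv$ start at $c_0$ and have steps of length at most $(1-\varepsilon)\sigma+\varepsilon\sigma$. Both are therefore paths, and both satisfy \eqref{eq:consistent}.

Once $\lambda_k=1-\varepsilon$, the next query $x$ is at distance at least $(1-\varepsilon)R$ from the endpoint of one of them. Keep that path, extend it by a step of length $\sigma$ directly away from $x$, and return the new point as the response. This ends the round with an error of at least $\sigma+(1-\varepsilon)R$. Repeating the rounds forever and using Lemma~\ref{lem:realize} gives $E^*\ge\sigma+(1-\varepsilon)R$. Now let $\varepsilon\to0$.

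By convexity, $\rho(\theta/L)\ge(1-L)/L$, so $R=L\sigma/\theta$ satisfies \eqref{eq:Rcond}. By \eqref{eq:theta}, $\sigma+L\sigma/\theta\ge\sigma/\theta$. If $e_f>0$, then $R=\kappa e_f$ also satisfies \eqref{eq:Rcond}.
\end{proof}

\subsection{Upper Bound}

Both of our algorithms for contractions work in \emph{epochs}. Within an epoch, time is counted from $1$. The epoch is given a center $c$ and a radius $R$ with $\|x_1^*-c\|\le R$. A path is \emph{admissible} if $\|z_1-c\|\le R$ and, at each step of the epoch,
\begin{equation}\label{eq:adm}
\|y_t-z_t\|^2\le L\|x_t-z_t\|^2+\kappa e_f^2 .
\end{equation}
The true path is admissible, since convexity of the square gives $(La+e_f)^2\le La^2+\kappa e_f^2$. We call the epoch \emph{isolating} if, on every such instance, it stops after some number $n\ge1$ of steps and:
\begin{itemize}
\item[(a)] $n\sigma\le R/8$;
\item[(b)] $\|x_t-c\|\le4R$ for all $t\le n$;
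\item[(c)] no two admissible paths satisfy $\|z_t-z_t'\|\ge R/4$ for all $t\le n$.
\end{itemize}

\begin{lemma}\label{lem:epoch}
If an isolating epoch exists for every center and every radius $R\ge R_*$, where $R_*>0$, then $E^*\le6R_*$.
\end{lemma}

\begin{proof}
Begin with one query at $0$, and let $y$ be the response. By \eqref{eq:consistent}, the current fixed point has norm at most $\kappa(\|y\|+e_f)$. The first epoch can thus use $c=0$ and $R=\max\{R_*,\ \kappa(\|y\|+e_f)+\sigma\}$.

At the end of an epoch, select any admissible path $(z_t)$. By (c), it is within $R/4$ of the true path at some time. Hence $\|z_n-x_{n+1}^*\|\le R/4+2n\sigma\le R/2$. The next epoch uses the center $z_n$ and the radius $\max\{R/2,R_*\}$. After finitely many epochs the radius is $R_*$. From then on, (a) and (b) bound every error by $4R_*+R_*+R_*/8$.
\end{proof}

\begin{theorem}\label{thm:upper}
In every norm, $E^*\le3600\,m^2\sigma/\theta+120\,\kappa e_f$.
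\end{theorem}

\begin{proof}
Let $R\ge R_*:=\max\{400m(m+1)\sigma/\theta,\ 20\kappa e_f\}$ and $\delta:=\theta R/100$. Then
\begin{equation}\label{eq:delta}
4m(m+1)\sigma\le\delta\le R/50 .
\end{equation}
Since $m+1\le3m/2$, it suffices by Lemma~\ref{lem:epoch} to construct an isolating epoch.

\emph{The epoch.} Give $\reals^m\times\reals^m$ the norm $\max\{\|z\|,\|z'\|\}$, with unit ball $B$. Let $W$ be the set of pairs with $\|z-z'\|\ge R/4$. Define the compact sets
\begin{align*}
S_1&=\big((c,c)+RB\big)\cap W,\\
S_t^+&=\{(z,z')\in S_t:\ z\text{ and }z'\text{ both satisfy \eqref{eq:adm} at time }t\},\\
S_{t+1}&=(S_t^++\sigma B)\cap W .
\end{align*}
The epoch stops at the first $n$ with $S_n^+=\emptyset$. Two paths violating (c) would satisfy $(z_t,z_t')\in S_t^+$ for all $t\le n$, so (c) holds when it stops.

To choose the query, let $U_t=S_t+\delta B$. For a pair $p=(w,w')$, put $\phi_p(x)=\max\{\|x-w\|,\|x-w'\|\}$. Say that a direction $u$ \emph{improves} $p$ at $x$ if $\phi_p(x+\lambda u)<\phi_p(x)$ for some $\lambda>0$. By Lemma~\ref{lem:center} in the Appendix, there is a point at which no direction improves more than a fraction $m/(m+1)$ of the volume of $U_t$. Take this point as $x_t$.

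\emph{Each response removes volume.} Drop the index $t$ and let $u=y-x$. We claim that $u$ improves, at $x$, every pair $(w,w')$ that is within $\delta$ of some $(z,z')\in S^+$. It suffices to show that each distance attaining the maximum in $\phi_{(w,w')}(x)$ has a negative one-sided derivative along $u$.

Suppose $w$ attains the maximum, and put
\[
b=w-x,\qquad h=z-w,\qquad A=\|b\|,\qquad a=\|z-x\|=\|b+h\|.
\]
We have $A\ge\|w-w'\|/2\ge R/8-\delta\ge R/10$. Consequently,
\begin{equation}\label{eq:far}
\delta/A\le\theta/10,\qquad a\ge A-\delta\ge4A/5\ge0.08R .
\end{equation}
The one-sided derivative of $\lambda\mapsto\|b-\lambda u\|$ at $0$ is the maximum of $-j(u)$ over the functionals $j$ of norm one with $j(b)=A$. If it is nonnegative, one such $j$ has $j(u)\le0$. Then
\[
\|z-y\|=\|b+h-u\|\ge A+j(h),\qquad \|b-h\|\ge A-j(h).
\]
The definition of $\rho$ gives $a+\|b-h\|\le2A+2A\rho(\delta/A)$. Combining these three inequalities with \eqref{eq:far} and the convexity of $\rho$, we obtain
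\[
a-\|z-y\|\ \le\ 2A\rho(\theta/10)\ \le\ \frac A{5\kappa}\ \le\ \frac a{4\kappa}.
\]
Thus $\|z-y\|^2\ge(1-\frac1{2\kappa})a^2$. Since $L=1-\frac1\kappa$, inequality \eqref{eq:adm} now gives $a\le\sqrt2\,\kappa e_f<0.071R$. This contradicts \eqref{eq:far} and proves the claim.

\emph{Length of the epoch.} The claim and the choice of $x_t$ give $\vol(S_t^++\delta B)\le\frac m{m+1}\vol U_t$. Moreover, $U_{t+1}\subseteq S_t^++(\delta+\sigma)B$. By Lemma~\ref{lem:kneser} and \eqref{eq:delta},
\[
\vol U_{t+1}\le\Big(1+\frac\sigma\delta\Big)^{2m}\frac m{m+1}\vol U_t\le\exp\Big(-\frac1{2(m+1)}\Big)\vol U_t .
\]
Initially $\vol U_1\le(R+\delta)^{2m}\vol B$, and $\vol U_t\ge\delta^{2m}\vol B$ as long as the epoch runs. It therefore stops with $n\le1+4m(m+1)\ln(1+R/\delta)$. As $\delta\ln(1+R/\delta)$ increases with $\delta$, \eqref{eq:delta} yields
\[
n\sigma\le\frac\delta{24}+\delta\ln\Big(1+\frac R\delta\Big)\le\frac R{50}\Big(\frac1{24}+\ln51\Big)<\frac R8,
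\]
which is (a).

Finally, both members of every pair in $U_t$ lie within $R+n\sigma+\delta\le2R$ of $c$. If $\|x_t-c\|>4R$, the direction $c-x_t$ would improve all of $U_t$. This proves (b).
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove \eqref{eq:main1}. For comparison, the worst-case error of \eqref{eq:running} equals $\kappa(\sigma+e_f)$ in every norm. To see this, take a unit vector $v$ and set $x_t^*=t\sigma v$, $f_t(x)=x_t^*+L(x-x_t^*)$ and $\tilde f_t=f_t-e_fv$.

\begin{corollary}\label{cor:dichotomy}
(i) In the $\ell_1$ norm, the $\ell_\infty$ norm, and every block-maximum norm with at least two blocks, $E^*=\kappa(\sigma+e_f)$.

(ii) Fix the norm and let $e_f=0$. If the norm is differentiable away from the origin, then $E^*/(\kappa\sigma)\to0$ as $L\to1$. Otherwise, this ratio is bounded below by a positive constant.
\end{corollary}

\begin{proof}
(i) These norms have $\rho(s)=s$. In $\ell_1$, take for $v$ and $h$ two different coordinate vectors. In a block-maximum norm, take the sum and the difference of two unit vectors supported on different blocks. Then $R=\kappa(e_f+L\sigma)$ satisfies \eqref{eq:Rcond}, and $\sigma+R=\kappa(\sigma+e_f)$. The reverse inequality is \eqref{eq:BD}.

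(ii) By \eqref{eq:main1}, the ratio lies between $\rho(\theta)/\theta$ and $3600m^2\rho(\theta)/\theta$. As $s\downarrow0$, the quotient $\rho(s)/s$ decreases to a limit $\rho_0$. In finite dimension, $\rho_0=0$ if and only if the norm is differentiable away from the origin, because smoothness and uniform smoothness coincide there. If $\rho_0>0$, the ratio is at least $\rho_0$. If $\rho_0=0$, use $\rho(\theta)/\theta\le\max\{\rho(s)/s,\ (1-L)/s\}$, which holds for every $s>0$, and let $L\to1$ and then $s\to0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} limits only the number of evaluations. We do not claim that its queries can be computed efficiently.
\end{remark}

\section{Tracking in the Euclidean Norm}
\label{sec:euclid}

In this section $\|\cdot\|$ is the Euclidean norm. Then $\rho(s)=\sqrt{1+s^2}-1$, so $1/\theta$ has order $\sqrt\kappa$. We now close the gap in the dimension.

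\subsection{Cutting Planes in the Space of Paths}

Fix a horizon $N$, a center $c$ and scales $\beta,\tau>0$. A vector $w=(w_1,\dots,w_N)\in(\reals^m)^N$ describes the sequence
\[
p_t(w)=c+\beta w_1+\tau(w_2+\dots+w_t),\qquad t=1,\dots,N.
\]
For $\mu\in\reals^{mN}$ and $\Sigma\succ0$, define an ellipsoid and its cost by
\[
\mathcal E(\mu,\Sigma)=\{\mu+\Sigma^{1/2}\xi:\|\xi\|\le1\},\qquad
J(\mu,\Sigma)=\|\mu\|^2+\tr(\Sigma-I)-\ln\det\Sigma .
\]
The cost is twice the relative entropy of the Gaussian law with mean $\mu$ and covariance $\Sigma$ with respect to the standard one. In particular, $J(\mu,\Sigma)\ge\|\mu\|^2$. For a closed convex set $K$ with nonempty interior, let
\begin{equation}\label{eq:Phi}
\Phi(K)=\inf\{J(\mu,\Sigma):\ \mathcal E(\mu,\Sigma)\subseteq K\}.
\end{equation}
Starting from $K_1=\reals^{mN}$, the procedure repeats two steps.
\begin{itemize}
\item[(S1)] Find an ellipsoid $\mathcal E(\mu_t,\Sigma_t)\subseteq K_t$ of cost $J_t\le\Phi(K_t)+1/50$. Query $x_t=p_t(\mu_t)$.
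\item[(S2)] Let $u_t=(y_t-x_t)/\|y_t-x_t\|$, or any unit vector if $y_t=x_t$. Make the cut
\[
K_{t+1}=K_t\cap\{w:\ \langle u_t,\,p_t(w)-x_t\rangle\ge0\}.
\]
\end{itemize}
In Section~\ref{sec:ext} we will also allow (S2) to be skipped, with $K_{t+1}=K_t$. Each cut passes through $\mu_t$, so every $K_t$ has nonempty interior.

Suppose cuts have been made at the times in $\cT\subseteq\{1,\dots,N\}$. Let $k=|\cT|$, and let $K$ be the resulting set. Lemma~\ref{lem:cut} in the Appendix gives
\begin{equation}\label{eq:progress}
\Phi(K)\ge k/5 .
\end{equation}
On the other hand, suppose a path satisfies $\langle u_t,z_t-x_t\rangle\ge\delta>0$ for all $t\in\cT$. Then Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:budget}
\Phi(K)\le\frac{\|z_1-c\|^2}{\beta^2}+\frac{N\sigma^2}{\tau^2}+\frac k{25}+\frac{25Nm\tau^2}{\delta^2}+m\ln\Big(1+\frac{25\beta^2}{\delta^2}\Big).
\end{equation}
For the best $\tau$, the second and fourth terms together have order $N\sqrt m\,\sigma/\delta$. Thus no path can survive a long run of cuts with a margin much larger than $\sqrt m\,\sigma$.

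\subsection{The Minimax Error}

\begin{theorem}\label{thm:euclid}
In the Euclidean norm, \eqref{eq:main2} holds for all $m\ge2$, $L\in(0,1)$, $\sigma>0$ and $e_f\ge0$. For $\kappa<m$, the running algorithm attains the upper bound. For $\kappa\ge m$, it is attained by an algorithm that solves a bounded number of convex programs per step, each of size polynomial in $m$ and $\ln\kappa$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By \eqref{eq:BD}, we may assume $\kappa\ge m$. Let $R\ge R_*:=\max\{1300\,\sigma\sqrt{m\kappa},\ 20\kappa e_f\}$, and set
\[
N=\lceil160m+25m\ln(\kappa/m)\rceil,\qquad \beta=\frac{5R}{\sqrt N},\qquad \tau=5\sigma,\qquad \delta=\frac R{10\sqrt\kappa}.
\]
Run (S1)--(S2) with a cut at every step. End the epoch after the first step $n$ for which $J_{n+1}\ge N/5$, without making the next query. We show that this epoch is isolating, so that Lemma~\ref{lem:epoch} applies.

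By \eqref{eq:progress}, $n\le N$. The inequality $\ln s\le2(\sqrt s-1)$ gives $N\le1+110m+50\sqrt{m\kappa}\le161\sqrt{m\kappa}$. Hence $N\sigma\le R/8$, which proves (a).

For $t\le n$ we have $\|\mu_t\|^2\le J_t<N/5$. By the Cauchy--Schwarz inequality,
\[
\|x_t-c\|^2\le(\beta^2+N\tau^2)\|\mu_t\|^2\le5R^2+5N^2\sigma^2\le6R^2,
\]
which proves (b).

For (c), suppose two admissible paths stay at least $R/4$ apart. Let $\bar z_t$ be their midpoint, kept constant after time $n$. This is a path with $\|\bar z_1-c\|\le R$. Average \eqref{eq:adm} over the two paths and use the parallelogram law. For $t\le n$, this gives
\[
\|y_t-\bar z_t\|^2\le L\|x_t-\bar z_t\|^2-\frac{\|z_t-z_t'\|^2}{4\kappa}+\kappa e_f^2\le\|x_t-\bar z_t\|^2-\delta^2,
\]
where we used $\frac1{64}-\frac1{400}\ge\frac1{100}$. Expanding the squares,
\[
2\langle y_t-x_t,\ \bar z_t-x_t\rangle\ge\|y_t-x_t\|^2+\delta^2 .
\]
It follows that $y_t\ne x_t$ and $\langle u_t,\bar z_t-x_t\rangle\ge\delta$. So \eqref{eq:budget} applies to $\bar z$ and $K=K_{n+1}$.

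Each of its first three terms is at most $N/25$. The fourth is $62500Nm\kappa\sigma^2/R^2\le N/25$. The last is
\[
m\ln\Big(1+\frac{62500\kappa}N\Big)\le m\ln\frac{392\kappa}m\le m\Big(6+\ln\frac\kappa m\Big)\le\frac N{25}-\frac{2m}5 .
\]
Therefore $J_{n+1}\le N/5-2m/5+1/50<N/5$. This contradicts the stopping rule and proves (c).

\emph{Computation.} In the variables $\mu$ and $C=\Sigma^{1/2}\succ0$, problem \eqref{eq:Phi} minimizes $\|\mu\|^2+\|C\|_F^2-2\ln\det C$. A cut with normal $a_t$ becomes the constraint $\|Ca_t\|\le a_t^\sfT(\mu-\mu_t)$. This is a convex program with $O(m^2N^2)$ variables and at most $N$ second-order cone constraints. It need only be solved to accuracy $1/50$ in the objective. Selecting an admissible path is a convex quadratic feasibility problem, since $L<1$ in \eqref{eq:adm}.

\emph{Lower bound.} Theorem~\ref{thm:lower} gives $E^*\ge\max\{\sigma,\kappa e_f\}$, which suffices if $L<1/2$. Let $L\ge1/2$, and set
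\[
G=\frac{L^2}{1-L^2}\ge\frac\kappa6,\qquad k=\min\{m-1,\ \lfloor G/2\rfloor+1\},\qquad a=\frac{\sigma\sqrt k}2,\qquad R=a\sqrt{G/2}.
\]
Then $k-1\le G/2$ and $k\ge\frac12\min\{m,G\}$. We use a resisting oracle in the manner of \cite{NY}. It reveals $k$ coordinates in turn and hides the last coordinate forever.

Write $[x]_i$ for the $i$th entry of $x$. Let $i(t)\in\{1,\dots,k\}$ be congruent to $t$ modulo $k$. Given $x_t$, choose $\xi_t\in\{-1,1\}$ with $\xi_t[x_t]_{i(t)}\le0$, and respond with
\[
[y_t]_{i(t)}=\xi_ta,\qquad [y_t]_j=L^2[x_t]_j\quad\text{for }j\ne i(t).
\]
Define two sequences $z^\pm$ as follows. For $i\le k$, their $i$th entry equals $\xi_ta$ at the times $t$ with $i(t)=i$. It is linear between these times and constant before the first one. The $m$th entry is $\pm R$, and all other entries are zero. Each step has length at most $\sqrt k\cdot2a/k=\sigma$, so both sequences are paths.

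Fix $t$, let $z$ be either of $z_t^\pm$, and let a hat denote deletion of the entry $i(t)$. Then $\|\hat z\|^2\le(k-1)a^2+R^2\le Ga^2$. By convexity,
\begin{align*}
\|y_t-z\|^2&=\|L^2(\hat x_t-\hat z)-(1-L^2)\hat z\|^2\le L^2\|\hat x_t-\hat z\|^2+(1-L^2)Ga^2\\
&=L^2\big(\|\hat x_t-\hat z\|^2+a^2\big)\le L^2\|x_t-z\|^2 .
\end{align*}
Both paths thus satisfy \eqref{eq:consistent}. They are $2R$ apart at all times, so one of them is at distance at least $R$ from $x_t$ infinitely often. By Lemma~\ref{lem:realize},
\[
E^*\ge R=\sigma\sqrt{kG/8}\ge\frac\sigma4\sqrt{G\min\{m,G\}}\ge\frac\sigma{24}\sqrt{\kappa\min\{m,\kappa\}}. \qedhere
\]
\end{proof}

\begin{remark}
The upper bound also holds for self-maps of a known closed convex set $\mathcal D$. Apply the algorithm to $\tilde f_t\circ\Pi$, where $\Pi$ is the projection onto $\mathcal D$. The point $\Pi x_t$ at which the map is actually evaluated is no farther from $x_t^*$ than $x_t$ is.
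\end{remark}

\section{Nonexpansive Maps and Packet Drops}
\label{sec:ext}

\subsection{Nonexpansive Maps}

Keep the Euclidean norm, and let $L=1$ and $e_f=0$. Assume that each $f_t$ has a fixed point $x_t^*$, not necessarily unique, such that $(x_t^*)$ is a path. The distance to $x_t^*$ can no longer be controlled, so we consider the residual. For $r>0$, define
\[
F^*(r):=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \limsup_{N\to\infty}\frac1N\,\#\{t\le N:\ \|f_t(x_t)-x_t\|\ge r\},
\]
where the algorithm may depend on $r$.

\begin{theorem}\label{thm:nonexp}
For all $\sigma,r>0$,
\[
\frac13\min\Big\{1,\frac{\sqrt m\,\sigma}r\Big\}\ \le\ F^*(r)\ \le\ \min\Big\{1,\frac{125\sqrt m\,\sigma}r\Big\}.
\]
\end{theorem}

\begin{proof}
Take $c=0$, $\beta=1$, $\delta=r/2$ and $\tau^2=\sigma\delta/(5\sqrt m)$. Run (S1)--(S2) without restarting, and cut only when $\|y_t-x_t\|\ge r$. At time $t$, solve (S1) with horizon $t$.

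This is a valid run for every longer horizon $N$ as well. Indeed, $K_t$ constrains only the first $t$ blocks of $w$. Padding $(\mu,\Sigma)$ with $(0,I)$ preserves feasibility and cost. Conversely, projecting a feasible ellipsoid onto the first $t$ blocks does not increase its cost, by Fischer's inequality $\det\Sigma\le\det\Sigma_{11}\det\Sigma_{22}$.

At each cut, $\|y_t-x_t^*\|\le\|x_t-x_t^*\|$ gives $\langle u_t,x_t^*-x_t\rangle\ge\|y_t-x_t\|/2\ge\delta$. Let $k$ be the number of cuts up to time $N$. By \eqref{eq:progress} and \eqref{eq:budget},
\[
\frac k5\le\frac k{25}+\frac{20N\sqrt m\,\sigma}r+\|x_1^*\|^2+m\ln\Big(1+\frac{25}{\delta^2}\Big).
\]
Dividing by $N$ and letting $N\to\infty$ proves the upper bound.

For the lower bound, let $q=\lceil2r/(\sqrt m\,\sigma)\rceil$. At time $t=jq$, let $i\in\{1,\dots,m\}$ be congruent to $j$ modulo $m$, and choose a sign $\xi_t$ with $\xi_t[x_t]_i\le0$. Let $f_t$ be the projection onto $\{x:[x]_i=\xi_tr\}$. At all other times, let $f_t$ be the identity. Interpolating each coordinate linearly gives fixed points whose steps have length at most $\sqrt m\cdot2r/(mq)\le\sigma$. The residual is at least $r$ at every $q$th step, and $q\le3\max\{1,r/(\sqrt m\,\sigma)\}$.
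\end{proof}

The convex programs in this algorithm grow with $t$, unlike those of Theorem~\ref{thm:euclid}.

\begin{remark}
The running algorithm has no such guarantee. Given any $r$, start it at distance $D>\max\{r,r^2/\sigma\}$ from $x_1^*$. Let $f_t$ be the projection onto a line through $x_t^*$ at distance $r$ from $x_t$. Then $\|x_{t+1}-x_t^*\|=\sqrt{D^2-r^2}\ge D-\sigma$, so one step of the fixed point restores the distance $D$. The residual equals $r$ forever.
\end{remark}

\subsection{Packet Drops and Delays}

Return to contractions in an arbitrary norm, and write $E^*(\sigma)$ to display the drift. Suppose that responses can be lost, at most $T_d$ in a row, and that the algorithm notices each loss. Let $E^*_{T_d}(\sigma)$ be the minimax error, with the supremum also taken over loss patterns.

\begin{corollary}\label{cor:drops}
With $\sigma'=(T_d+1)\sigma$, we have $E^*(\sigma')\le E^*_{T_d}(\sigma)\le E^*(\sigma')+T_d\sigma$.
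\end{corollary}

\begin{proof}
For the upper bound, run an algorithm designed for the drift $\sigma'$, and repeat each query until it is answered. The answered steps form an instance with drift $\sigma'$. The error at any other step exceeds the error at the next answered step by at most $T_d\sigma$.

For the lower bound, deliver only every $(T_d+1)$th response. Any instance with drift $\sigma'$ can be placed at these times. At the remaining times, use constant maps whose values interpolate its fixed points linearly.
\end{proof}

\begin{remark}
The same upper bound holds in a network where each agent evaluates one block of $\tilde f_t$, provided that time-stamped blocks reach all agents with delay at most $T_d$. Each agent runs a copy of the algorithm, holds each query for $T_d+1$ steps, and uses the blocks evaluated at the first of them. This works for every $L<1$, but it needs more communication than the neighbor exchanges in \cite{BD}.
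\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Optimization with Measured Gradients}

Let $g_t:\reals^m\to\reals$ be $\eta$-strongly convex with $M$-Lipschitz gradient, and let $Q=M/\eta>1$. Suppose the minimizer moves by at most $\sigma$ per step. At time $t$, one applies $x_t$ and measures $\nabla g_t(x_t)$ with error at most $e_g$.

\begin{corollary}\label{cor:grad}
For $m\ge2$, the minimax asymptotic distance to the minimizer, over deterministic algorithms that know $\eta,M,\sigma,e_g$, is within absolute constant factors of
\[
\sigma\sqrt{Q\min\{m,Q\}}+e_g/\eta .
\]
The lower bound already holds for quadratic costs.
\end{corollary}

\begin{proof}
Put $\alpha=2/(M+\eta)$. The map $f_t(x)=x-\alpha\nabla g_t(x)$ is a contraction with $L=(Q-1)/(Q+1)$, and it is evaluated with error $e_f=\alpha e_g$. Thus $\kappa=(Q+1)/2$ and $\kappa e_f=e_g/\eta$, and Theorem~\ref{thm:euclid} gives the upper bound. Conversely, Lemma~\ref{lem:realize} realizes the lower bounds with symmetric matrices $A_t$. These maps are gradient steps for quadratics with Hessian $(I-A_t)/\alpha$, whose spectrum lies in $[\eta,M]$.
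\end{proof}

For $e_g=0$, online gradient descent with this step has worst-case error $\sigma(Q+1)/2$, while access to old costs permits $O(\sigma\sqrt Q)$ in every dimension \cite{MBD}. By Corollary~\ref{cor:grad}, probing only the current cost raises the latter bound by a factor of order $\sqrt{\min\{m,Q\}}$, and this loss cannot be avoided.

\subsection{The $\ell_p$ Norms}

For $1<p<\infty$ and $s\le2$, the modulus of smoothness of $\ell_p$ has order $s^{\min\{p,2\}}$, with constants depending on $p$ \cite[Section~1.e]{LT}. For fixed $m$ and $p$ and exact evaluations, \eqref{eq:main1} and Corollary~\ref{cor:dichotomy} give
\[
E^*=\begin{cases}
\sigma(1-L)^{-1}, & p=1\text{ or }p=\infty,\\
\Theta\big(\sigma(1-L)^{-1/p}\big), & 1<p\le2,\\
\Theta\big(\sigma(1-L)^{-1/2}\big), & 2\le p<\infty.
\end{cases}
\]
These differences are caused by the motion of the fixed point. A static $\ell_p$-contraction can be solved, for every $p$, with a number of evaluations that is logarithmic in $1/(1-L)$ \cite{HLSW}.

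\section{Conclusion}
\label{sec:conc}

We determined the deterministic minimax tracking error up to a factor $O(m^2)$ in every norm, up to absolute constants in the Euclidean norm, and exactly in $\ell_1$ and $\ell_\infty$. Three questions remain open. The first is the sharp dependence on $m$ for smooth non-Euclidean norms. The second is whether randomized algorithms can achieve a smaller expected error on instances fixed in advance. The third concerns classes in which the maps themselves vary slowly, and not only their fixed points. Our upper bounds apply to such classes, but our lower bounds need not.

\section*{Appendix}

The first lemma is a version of Greenberg's theorem on majority rules \cite{Gr}. For distances to single points in $\ell_p$, the corresponding statement is the centerpoint theorem of \cite{HLSW}. The notation is that of the proof of Theorem~\ref{thm:upper}.

\begin{lemma}\label{lem:center}
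Let $U\subset\reals^m\times\reals^m$ be compact with positive volume, and let $\nu$ be the uniform probability on $U$. There is a point $x\in\reals^m$ at which every direction improves a set of $\nu$-measure at most $m/(m+1)$.
\end{lemma}

\begin{proof}
Choose $r>0$ so that both members of every pair in $U$ have norm at most $r$. Let $Y$ be the closed ball of radius $3r$ about $0$. For $y\in Y$, the set
\[
O_y=\Big\{x\in Y:\ \nu\{p:\phi_p(y)<\phi_p(x)\}>\frac m{m+1}\Big\}
\]
is relatively open, by Fatou's lemma.

Suppose these sets cover $Y$. Take a finite subcover $\{O_{y_i}\}$ and a subordinate partition of unity $\{\alpha_i\}$. Brouwer's theorem gives a point with $x=\sum_i\alpha_i(x)y_i$. By Carath\'eodory's theorem, $x$ is a convex combination of at most $m+1$ points $y_i$ with $x\in O_{y_i}$. By the union bound, some pair $p$ has $\phi_p(y_i)<\phi_p(x)$ for all of them. This contradicts the convexity of $\phi_p$.

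Hence some $x\in Y$ lies in no $O_y$. Since $x\notin O_0$, we have $\|x\|\le2r$. For any $u$ and all small $\lambda>0$, the point $x+\lambda u$ is then in $Y$, so $\nu\{p:\phi_p(x+\lambda u)<\phi_p(x)\}\le m/(m+1)$. By convexity, as $\lambda\downarrow0$ these sets increase to the set of pairs improved by $u$.
\end{proof}

The next inequality goes back to Kneser \cite{Kn} in the Euclidean case.

\begin{lemma}\label{lem:kneser}
Let $B$ be the unit ball of a norm on $\reals^d$, let $S$ be compact, and let $0<r\le r'$. Then $\vol(S+r'B)\le(r'/r)^d\vol(S+rB)$.
\end{lemma}

\begin{proof}
First let $S=\{s_1,\dots,s_k\}$ be finite. Assign each point to its nearest $s_i$, breaking ties by the lowest index. If $x$ is assigned to $s_i$ and $x'$ lies on the segment between them, then
\[
\|x'-s_j\|\ge\|x-s_j\|-\|x-x'\|\ge\|x-s_i\|-\|x-x'\|=\|x'-s_i\|,
\]
with strict inequality for $j<i$. Thus $x'$ is also assigned to $s_i$. The homothety about $s_i$ with ratio $r/r'$ therefore maps the part of $S+r'B$ assigned to $s_i$ into the part of $S+rB$ assigned to $s_i$. Summing over $i$ proves the finite case.

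For compact $S$, apply this to a finite $\varepsilon$-net contained in $S$, with $r'+\varepsilon$ in place of $r'$, and let $\varepsilon\to0$.
\end{proof}

The remaining lemmas use the notation of Section~\ref{sec:euclid}. The first adapts the volume argument for inscribed ellipsoids \cite{TKE,Kh} to the penalized cost $J$.

\begin{lemma}\label{lem:cut}
Let $\mathcal E(\mu,\Sigma)\subseteq K$ have cost at most $\Phi(K)+1/50$. Let $H=\{w:a^\sfT(w-\mu)\ge0\}$ with $a\ne0$. Then $\Phi(K\cap H)\ge\Phi(K)+1/5$.
\end{lemma}

\begin{proof}
Take any $\mathcal E(\mu',\Sigma')\subseteq K\cap H$, and denote the two costs by $J$ and $J'$. Since $2\ln(9/8)-1/50>1/5$, it suffices to show that
\begin{equation}\label{eq:mid}
\Phi(K)\le\tfrac12(J+J')-\ln(9/8).
\end{equation}
Put $C=\Sigma^{1/2}$ and $S=(C^{-1}\Sigma'C^{-1})^{1/2}$, so that $\Sigma'=(CS)(CS)^\sfT$. Let $s_i$ be the eigenvalues of $S$, and let $s$ be the smallest. Put $h=\mu'-\mu$ and $\bar\mu=(\mu+\mu')/2$.

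\emph{Case $s\le1/2$.} By convexity, $K$ contains the ellipsoid $\{\bar\mu+\frac12(C+CS)\xi:\|\xi\|\le1\}$. The squared Euclidean and Frobenius norms are convex, so its cost is at most
\[
\tfrac12(J+J')-\sum_i\ln\frac{(1+s_i)^2}{4s_i}.
\]
Every summand is nonnegative, and the one for $s$ is at least $\ln(9/8)$.

\emph{Case $s>1/2$.} Put $\Gamma=CSC$ and $\bar\Sigma=\Gamma+hh^\sfT/4$. For a vector $g$, let
\[
p=\|Cg\|,\qquad q=\|SCg\|,\qquad \zeta=g^\sfT h .
\]
Relative to $\bar\mu$, the convex hull of the two ellipsoids has support value $\omega=\max\{p-\zeta/2,\ q+\zeta/2\}\ge0$ in the direction $g$. Now
\[
g^\sfT\Gamma g\le pq\le(\omega+\zeta/2)(\omega-\zeta/2),
\]
so $g^\sfT\bar\Sigma g\le\omega^2$. As $g$ is arbitrary, $\mathcal E(\bar\mu,\bar\Sigma)$ lies in that convex hull, and hence in $K$. Moreover,
\begin{gather*}
\|\bar\mu\|^2+\tfrac14\|h\|^2=\tfrac12(\|\mu\|^2+\|\mu'\|^2),\qquad
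\tr\Gamma=\langle C,CS\rangle_F\le\tfrac12(\tr\Sigma+\tr\Sigma'),\\
\ln\det\Gamma=\tfrac12(\ln\det\Sigma+\ln\det\Sigma').
\end{gather*}
By the matrix determinant lemma,
\[
J(\bar\mu,\bar\Sigma)\le\tfrac12(J+J')-\ln\big(1+\tfrac14h^\sfT\Gamma^{-1}h\big).
\]
Finally, take $g=a$. Since the second ellipsoid lies in $H$, we have $\zeta\ge q$. By the Cauchy--Schwarz inequality,
\[
h^\sfT\Gamma^{-1}h\ge\frac{\zeta^2}{a^\sfT\Gamma a}\ge\frac qp\ge s>\frac12,
\]
and \eqref{eq:mid} follows.
\end{proof}

The last lemma uses a Gaussian comparator, as in regret bounds for Bayesian prediction \cite{KN}, together with the Kalman covariance recursion.

\begin{lemma}\label{lem:budget}
If a path $z_1,\dots,z_N$ satisfies $\langle u_t,z_t-x_t\rangle\ge\delta>0$ for all $t\in\cT$, then \eqref{eq:budget} holds.
\end{lemma}

\begin{proof}
Write $p_t(w)=c+M_tw$, so that the cut at time $t$ has normal $a_t=M_t^\sfT u_t$. Let $w^\circ$ be the vector with $p_t(w^\circ)=z_t$ for all $t$. Then
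\[
\|w^\circ\|^2\le\|z_1-c\|^2/\beta^2+N\sigma^2/\tau^2 .
\]
Define
\[
\Lambda_t=\Big(I+\delta^{-2}\sum_{s\in\cT,\,s<t}a_sa_s^\sfT\Big)^{-1},\qquad \Lambda=\Lambda_{N+1}.
\]
For $t\in\cT$ we have $a_t^\sfT\Lambda a_t\le a_t^\sfT(I+\delta^{-2}a_ta_t^\sfT)^{-1}a_t\le\delta^2$. The margin assumption thus gives $\mathcal E(w^\circ,\Lambda)\subseteq K$. Since $\Lambda\preceq I$,
\[
\Phi(K)\le\|w^\circ\|^2-\ln\det\Lambda .
\]

It remains to bound the determinant. Put $P_t=\delta^{-2}M_t\Lambda_tM_t^\sfT$ and $v_t=u_t^\sfT P_tu_t$. The matrix determinant lemma gives $-\ln\det\Lambda=\sum_{t\in\cT}\ln(1+v_t)$. The normals up to time $t$ do not involve the block $w_{t+1}$. Together with the Sherman--Morrison formula, this gives
\[
P_1=\frac{\beta^2}{\delta^2}I,\qquad P_{t+1}=P_t^++\frac{\tau^2}{\delta^2}I,\qquad
P_t^+=\begin{cases}P_t-\dfrac{P_tu_tu_t^\sfT P_t}{1+v_t},&t\in\cT,\\[2mm] P_t,&t\notin\cT.\end{cases}
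\]
All these $m\times m$ matrices are positive semidefinite. Let $\Psi(P)=\ln\det(I+25P)\ge0$. Then
\[
\Psi(P_{t+1})\le\Psi(P_t^+)+25m\tau^2/\delta^2 .
\]
For $P\succeq0$ we have $25P(I+25P)^{-1}P\succeq P-I/25$. Hence, for $t\in\cT$,
\[
\exp\big(\Psi(P_t^+)-\Psi(P_t)\big)=1-\frac{25\,u_t^\sfT P_t(I+25P_t)^{-1}P_tu_t}{1+v_t}\le\frac{1+1/25}{1+v_t}.
\]
Thus $\ln(1+v_t)\le1/25+\Psi(P_t)-\Psi(P_t^+)$. Summing over $t$ yields
\[
-\ln\det\Lambda\le\frac k{25}+\frac{25Nm\tau^2}{\delta^2}+m\ln\Big(1+\frac{25\beta^2}{\delta^2}\Big),
\]
which proves \eqref{eq:budget}.
\end{proof}

\end{document}
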